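# Lingering Congestion in Adversarial Bandits: Only Retries Are Easy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A router that picks a bad link keeps paying for it, because queues drain slowly and dropped requests come back. We model this by a $K$-armed adversarial bandit whose loss is a known function of all the values drawn so far. The influence of old values fades but need never vanish. We determine the minimax policy regret, up to logarithms, for every such loss that is increasing and supermodular. It is bounded, $\tilde\Theta(\sqrt{KT})$ or $\tilde\Theta(K^{1/3}T^{2/3})$, according to whether the marginal costs of the loss have rank zero, rank one or higher rank. The rank-one losses describe traffic that returns after a delay. They can be highly nonlinear, and we give a near-optimal algorithm for them. The lower bound for higher rank needs only a nondegeneracy condition in place of monotonicity and supermodularity.

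## 1 Introduction

In the adversarial multi-armed bandit problem, a learner picks one of $K$ arms in each round and pays the value $Y_t$ that an adversary assigned to that arm (Auer et al., 2002). In routing, the cost of a round also depends on earlier values. Dekel, Ding, Koren and Peres (2014a) modelled this by *composite losses*, which apply a fixed combining function to the last few values. They showed that linear functions allow $\tilde O(\sqrt T)$ policy regret, while the minimum and the maximum of two consecutive values force $\tilde\Omega(T^{2/3})$. They asked which combining functions are hard.

We study this question without a finite window, since queues and moving averages have none. Consider the losses

$$\Big(\sum_{k\ge1}2^{-k}\,Y_{t-k+1}\Big)^2\qquad\text{and}\qquad \sum_{k\ge1}2^{-k}\,Y_tY_{t-1}\cdots Y_{t-k+1}.\tag{1}$$

The first is a convex cost of average utilization. The second is the amount of dropped traffic when a fraction $Y_t/2$ of the load fails in round $t$ and is sent again. In both, past congestion makes present congestion more expensive, and the standard batching argument gives regret of order $T^{2/3}$. We show that this rate is optimal for the first loss. The second admits regret $O(\sqrt T)$, although truncating its series after any finite number $m\ge2$ of terms makes it hard.

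**Our contributions.** We introduce *retry losses*, in which an arm determines both the price of the current traffic and how much of it returns in each later round. When the traffic in the system is at most $\Lambda$, our algorithm has regret $2\sqrt{\Lambda^3KT\log K}$, which is optimal up to a factor $O(\sqrt{\log K})$.

We then attach a rank to every loss with fading memory. Under a nondegeneracy condition, rank two or more forces regret $\tilde\Omega(K^{1/3}T^{2/3})$. For increasing supermodular losses of nonzero rank, the condition holds automatically, and rank one means that the loss is a retry loss. This classifies all such losses.

**Related work.** Arora, Dekel and Tewari (2012) introduced policy regret and the batching argument. The $T^{2/3}$ barrier for switching costs is due to Cesa-Bianchi, Dekel and Shamir (2013) and Dekel et al. (2014b), and Gan (2026) determined its logarithmic factor. The closest work is Dekel et al. (2014a), from which we take the idea of simulating a switching cost by hidden perturbations. Their perturbations are specific to the minimum and maximum.

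Cesa-Bianchi et al. (2022) obtain $\sqrt T$ regret when losses are spread additively over later rounds. Unbounded memory has been studied for convex losses (Kumar, Dean and Kleinberg, 2023) and for opponents with a fixed response function (Arora, 2026). These results do not cover the losses in (1) with finitely many adversarial arms.

Our sampling rule resembles the distance dependent Chinese restaurant process (Blei and Frazier, 2011). The denominator of our estimator is borrowed from Jin et al. (2022). The rank-one condition is a form of utility independence (Keeney and Raiffa, 1976), and Proposition 1 is in the spirit of the representation theorem of Epstein (1983).

## 2 Bandits with retries

**Protocol.** Fix $K\ge2$ and a set $\mathcal Y$ of values containing an element $0$. Before the game, an adversary chooses $\ell_t(x)\in\mathcal Y$ for each round $t\le T$ and arm $x\in[K]$. In round $t$ the learner selects $X_t$, observes $Y_t=\ell_t(X_t)$, and pays a known function of $Y_1,\dots,Y_t$. We write $G(y)$ for the total loss along $y\in\mathcal Y^T$.

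**Policy regret.** Each arm is evaluated on the history that it would have produced:

$$\mathfrak R_T=\mathbb E\,G(Y_1,\dots,Y_T)-\min_{x\in[K]}G(\ell_1(x),\dots,\ell_T(x)).$$

Let $\mathfrak R_T^*$ be its minimax value. The letter $c$ denotes positive absolute constants.

**Definition 1 (Retry loss).** A retry loss consists of a price $\phi:\mathcal Y\to[0,1]$ and return fractions $a_k:\mathcal Y\to[0,\infty)$ for $k\ge1$. Its *load* and total loss are

$$\lambda_t=1+\sum_{s<t}a_{t-s}(y_s)\lambda_s,\qquad G(y)=\sum_{t=1}^T\lambda_t\phi(y_t).\tag{2}$$

The *backlog* is $B_t=\sum_{s\le t}\lambda_s\sum_{k>t-s}a_k(y_s)$. The loss has *capacity* $\Lambda$ if $1+B_t\le\Lambda$ for all $t$ along every sequence.

Thus one unit of new traffic arrives in each round, all traffic present uses the chosen route, and a fraction $a_k(Y_t)$ returns $k$ rounds later. The second loss in (1) has $\phi(y)=a_1(y)=y/2$, no other returns, and $\Lambda=2$.

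### 2.1 Inherit: an algorithm for retry losses

> **Algorithm 1: Inherit**
>
> **Input:** learning rate $\eta$. For $t=1,\dots,T$:
>
> 1. Set $p_t(x)\propto\exp(-\eta\sum_{s<t}\hat c_s(x))$.
> 2. Select "new" with probability $1/\lambda_t$, and each round $s<t$ with probability $a_{t-s}(Y_s)\lambda_s/\lambda_t$.
> 3. If "new" was selected, draw $X_t\sim p_t$ and set $o_t=t$. If $s$ was selected, set $X_t=X_s$ and $o_t=o_s$.
> 4. Observe $Y_t$, pay $c_t=\lambda_t\phi(Y_t)$, and set
> $$\hat c_t(x)=\frac{c_t\,\mathbb I[X_t=x]}{\max\{p_{o_t}(x),p_t(x)\}}.$$

**Algorithm details.** The learner lets a random unit of the current traffic choose the route. A returning unit repeats its last route, and a new unit consults exponential weights. The origin $o_t$ records when the current arm was freshly drawn.

### 2.2 Regret analysis for Inherit

**Theorem 1 (Regret bound for Inherit).** For every retry loss of capacity $\Lambda$, Inherit with $\eta=\sqrt{\log K/(\Lambda^3KT)}$ satisfies

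$$\mathfrak R_T\le2\sqrt{\Lambda^3KT\log K}.$$

For every integer $\Lambda\ge2$, some retry loss of capacity $\Lambda$ has $\mathfrak R_T^*\ge c\sqrt{\Lambda^3KT}$ whenever $T\ge2K\Lambda$.

The algorithm draws a fresh arm with probability at least $1/\Lambda$ in every round, so it may switch linearly often. The following identity explains why it can afford this. Appendix A contains the rest of the proof.

**The load of every arm can be estimated.** Let $\lambda_t(x)$ be the load under constant play of $x$, and put $I_t(x)=\lambda_t\mathbb I[X_t=x]/p_{o_t}(x)$. Given the history $\mathcal F_{t-1}$ of the first $t-1$ rounds, steps 2 and 3 yield

$$\mathbb E[I_t(x)\mid\mathcal F_{t-1}]=1+\sum_{s<t}a_{t-s}(\ell_s(x))\,I_s(x).$$

This is recursion (2) for arm $x$. By induction,

$$\mathbb E\,I_t(x)=\lambda_t(x).\tag{3}$$

## 3 General losses with fading memory

A *past* is a left-infinite sequence over $\mathcal Y$, and a *future* is a right-infinite one. Juxtaposition denotes concatenation, and $\mathbf 0$ is the all-zero past. A function $g$ from pasts to $[0,1]$ defines the loss $g(\mathbf 0Y_1\cdots Y_t)$ in round $t$. The following assumption holds throughout.

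**Assumption 1 (Fading memory).** Let $\omega_k$ be the supremum of $|g(u)-g(u')|$ over pasts that share their last $k$ values. Then $\Delta:=1+\sum_{k\ge1}\omega_k$ is finite.

We call $g$ a *congestion loss* if $\mathcal Y\subseteq[0,1]$, $g$ is nondecreasing, and $g$ is supermodular. The last condition means that the increase caused by raising one coordinate is nondecreasing in every other coordinate. Both losses in (1) qualify. So does any convex increasing function of a moving average with nonnegative weights.

**Definition 2 (Rank and responsiveness).** A *test* is a triple $q=(b,b',W)$ of two values and a future. Its *marginal cost* after the past $u$ is

$$M_q(u)=M(u;b,b',W)=\sum_{k\ge0}\big[g(ubW_{1:k})-g(ub'W_{1:k})\big].$$

The *rank* of $g$ is the dimension of the span of the functions $M_q$. The loss is *responsive* if, for some finite set of tests, $\max_q|M_q(u)|$ is bounded away from zero over all $u$.

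For finite $\mathcal Y$, responsiveness says only that no past makes the next value irrelevant.

**Theorem 2 (Classification of congestion losses).** For every congestion loss $g$ there are $c_g,C_g>0$ such that the following hold for all $K\ge2$ and $T\ge C_gK$.

1. If $g$ has rank zero, then $\mathfrak R_T^*\le2\Delta$.
2. If $g$ has rank one, then $c_g\sqrt{KT}\le\mathfrak R_T^*\le C_g\sqrt{KT\log K}$.
3. Otherwise, $c_gK^{1/3}T^{2/3}/\log T\le\mathfrak R_T^*\le5(\Delta K\log K)^{1/3}T^{2/3}$.

The next two subsections give the ingredients. All proofs are in Appendix B.

### 3.1 Warm-up: Rank one

In rank one, the past can only rescale the stakes of the present decision. The scale factor must then evolve like a load.

**Proposition 1 (Structure of rank-one losses).** If $g$ has rank one, there are real functions $\phi$ and $a_k$ such that, with $\lambda_t$ as in (2),

$$\Big|G(y)-Tg(\mathbf 0)-\sum_{t=1}^T\lambda_t\phi(y_t)\Big|\le\Delta\qquad\text{for all }T\text{ and }y\in\mathcal Y^T.$$

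If $g$ is also a congestion loss, then $\phi/\Delta$ and $(a_k)$ define a retry loss of finite capacity.

### 3.2 Higher rank

**Theorem 3 (Lower bound; higher rank).** Let $g$ be any responsive loss of rank at least two. There are $c_g,C_g>0$ such that $\mathfrak R_T^*\ge c_gK^{1/3}T^{2/3}/\log T$ whenever $T\ge C_gK$.

The hypotheses hold whenever the span of the marginal costs contains both the constant $1$ and a nonconstant function. Two families illustrate this.

*Moving averages.* Let $\mathcal Y=[0,1]$, and let the loss be $f(\sum_{k\ge0}w_kY_{t-k})$. Here $f:[0,1]\to[0,1]$ is a polynomial of degree $p\ge2$, and $w$ is a probability vector with finite mean and at least two positive entries. Then $M(u;b,0,0^\infty)$ is a polynomial in $b$, and its coefficients lie in the span by interpolation. The coefficient of $b^p$ is a nonzero constant. The coefficient of $b^{p-1}$ differs between the all-zero and all-one pasts. Hence the loss is hard.

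*Finite windows.* Suppose $g$ has a finite window and some $M_q$ is nonconstant. Let $r$ be the largest lag on which any $M_q$ depends. Some difference $M_q(ubv)-M_q(ub'v)$ with $|v|=r-1$ is then a nonzero constant in $u$, and identity (5) below places it in the span. So the loss is hard, as are the truncations mentioned after (1). If instead every $M_q$ is constant, the total loss is additive up to a bounded error. Nonadditive easy losses therefore exist only with unbounded memory.

The proof of Theorem 3 has two parts.

**Neutral strategies cannot switch.** Consider a short game with two arms. Call a randomized strategy *neutral* if, on every input, its expected loss equals the average loss of the two arms. An equality case of the triangle inequality shows that its vector of marginal costs is always parallel to that of the arm it plays. In rank one this imposes nothing. In higher rank it forbids switching along a fixed arithmetic progression of rounds, away from the ends of the game.

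**From rigidity to switching costs.** Linear programming duality turns this fact into a random block of values, a *trap*, that penalizes switching. We hide traps among random values shared by all arms. Between the traps we encode a hard instance of bandits with switching costs.

## 4 Discussion

Among congestion losses with fading memory, square-root regret is possible exactly when the total loss is, up to scale, offset and a bounded error, the cost of serving returning traffic.

Outside this class our results leave two cases open. One is rank one with return fractions that may be negative, and the other is losses that are not responsive. The constant in Theorem 3 comes from compactness and is not explicit. It cannot be uniform in $g$, since hard truncations converge to an easy loss. Finally, Inherit observes $Y_t$, and we do not know whether the loss alone always suffices. The lower bounds apply to both kinds of feedback.

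## Appendix A. Proofs for bandits with retries

### A.1 Upper bound in Theorem 1

We have $\lambda_t\le1+B_{t-1}\le\Lambda$. By (3),

$$\mathbb E\,\hat c_t(x)\le\lambda_t(x)\phi(\ell_t(x)),\qquad \mathbb E\|\hat c_t\|_1\le K\Lambda.$$

The standard inequality for exponential weights with nonnegative losses gives, for every $x$,

$$\sum_t\langle p_t,\hat c_t\rangle-\sum_t\hat c_t(x)\le\frac{\log K}\eta+\frac\eta2\sum_t\langle p_t,\hat c_t^{\,2}\rangle\le\frac{\log K}\eta+\frac{\eta\Lambda}2\sum_t\|\hat c_t\|_1.$$

**Cost of using an old draw.** For $o\le t$ we have $p_t(x)/p_o(x)\ge\exp(-\eta\sum_{s=o}^{t-1}\hat c_s(x))$. Therefore

$$c_t-\langle p_t,\hat c_t\rangle=c_t\Big(1-\frac{p_t(X_t)}{p_{o_t}(X_t)}\Big)_+\le\eta\lambda_t\sum_{s=o_t}^{t-1}\|\hat c_s\|_1.$$

The expected sum of the right side over $t$ is $\eta\sum_s\mathbb E[\|\hat c_s\|_1Q_s]$, where

$$Q_s=\mathbb E\Big[\sum_{s<t\le T}\lambda_t\mathbb I[o_t\le s]\ \Big|\ \mathcal F_s\Big].$$

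**Bound on $Q_s$.** Along a constant sequence $y,y,\dots$, the load increases to a limit $\lambda\le\Lambda$ with $\lambda=1+\lambda\sum_ka_k(y)$. Hence $\sum_ka_k(y)\le1-1/\Lambda$ for all $y$. For $t>s$,

$$\mathbb E\big[\lambda_t\mathbb I[o_t\le s]\mid\mathcal F_{t-1}\big]=\sum_{i<t}a_{t-i}(Y_i)\lambda_i\mathbb I[o_i\le s].$$

Sum over $t$, separating $i\le s$ from $i>s$. This gives $Q_s\le B_s+(1-1/\Lambda)Q_s$, so $Q_s\le\Lambda(\Lambda-1)$.

Together these bounds yield $\mathfrak R_T\le\log K/\eta+\eta\Lambda^3KT$. The choice of $\eta$ finishes the proof. ∎

### A.2 Lower bound in Theorem 1

Take $\mathcal Y=\{0,1\}$, $\phi\equiv1$ and $a_1(y)=\beta y$ with $\beta=1-1/\Lambda$, and let all other $a_k$ vanish. Put $p=1/(16\Lambda)$ and $\varepsilon=\sqrt{K\Lambda/T}\le1$. Draw a uniform arm $\chi$. Given $\chi$, the values are independent, and equal $0$ with probability $(1+\varepsilon)p$ on arm $\chi$ and $p$ elsewhere.

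With $\bar\beta=\beta(1-(1+\varepsilon)p)$,

$$\mathbb E\lambda_{t+1}=1+\bar\beta\,\mathbb E\lambda_t+\beta\varepsilon p\,\mathbb E\big[\lambda_t\mathbb I[X_t\ne\chi]\big].$$

The load of $\chi$ obeys the same recursion without the last term. So the expected regret is at least

$$\beta\varepsilon p\sum_t\mathbb E\big[\lambda_t\mathbb I[X_t\ne\chi]\big]\sum_{0\le j<T-t}\bar\beta^{\,j}.$$

Fix $\Lambda<t\le T-\Lambda$. The inner sum is at least $\frac78(1-1/e)\Lambda\ge\Lambda/2$. With probability at least $7/8$ the previous $\Lambda$ observations are all $1$, and then $\lambda_t\ge\Lambda/2$.

Compare with the instance that has no special arm. Since $\mathrm{kl}(p,(1+\varepsilon)p)\le2p\varepsilon^2$, the chain rule, Pinsker's inequality and Jensen's inequality give

$$\Pr(X_t=\chi)\le1/K+\sqrt{p\varepsilon^2T/K}\le3/4.$$

Thus $\mathbb E[\lambda_t\mathbb I[X_t\ne\chi]]\ge\Lambda/16$ for at least $T/2$ rounds. The regret is at least $c\varepsilon\Lambda T=c\sqrt{\Lambda^3KT}$. ∎

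## Appendix B. Proofs for losses with fading memory

### B.1 Properties of marginal costs

Put $\epsilon_n=\sum_{k>n}\omega_k$. The $k$-th term in Definition 2 has absolute value at most $\omega_k$, so $|M_q|\le\Delta$. If $u,u'$ share their last $n$ values and $W,W'$ share their first $n$, then

$$|M(u;b,b',W)-M(u';b,b',W')|\le4\epsilon_n.\tag{4}$$

For a finite word $v$ and values $e,e'$, expanding both sides shows that

$$M(ubv;e,e',W)-M(ub'v;e,e',W)=M(u;b,b',veW)-M(u;b,b',ve'W).\tag{5}$$

**Lemma 1.** If $g$ has nonzero rank, then $M_q(\mathbf 0)>0$ for some test $q$. If $g$ is also a congestion loss, then $M_q(u)\ge M_q(\mathbf 0)$ for all $u$, so $g$ is responsive.

*Proof.* Suppose all marginal costs vanish at $\mathbf 0$. Then (5) gives $M_q(\mathbf 0bv)=M_q(\mathbf 0v)$ for all $q,b,v$. By induction and (4), all marginal costs vanish everywhere. This proves the first claim, after exchanging $b$ and $b'$ if necessary.

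For a congestion loss, $M_q(\mathbf 0)>0$ forces $b>b'$. Supermodularity then makes $M_q$ nondecreasing in each coordinate, and (4) gives the second claim. ∎

For a finite word $y$, define

$$H(y)=\sum_{t\ge1}\big[g(\mathbf 0(y0^\infty)_{1:t})-g(\mathbf 0)\big].$$

Appending the values of $y\in\mathcal Y^T$ one at a time shows that

$$H(y)=\sum_{t=1}^TM(\mathbf 0y_{<t};y_t,0,0^\infty),\qquad |G(y)-Tg(\mathbf 0)-H(y)|\le\Delta.\tag{6}$$

### B.2 Proof of Proposition 1

Take $q$ from Lemma 1 and put $\lambda(u)=M_q(u)/M_q(\mathbf 0)$. Every marginal cost is a multiple of $\lambda$. Using (5) for the second identity, we can therefore define $\phi$ and $a_k$ by

$$M(u;b,0,0^\infty)=\phi(b)\lambda(u),\qquad \lambda(ub0^{k-1})-\lambda(u0^k)=a_k(b)\lambda(u).$$

Let $\lambda_t=\lambda(\mathbf 0y_{<t})$. Telescoping gives

$$\lambda_t-1=\sum_{s<t}\big[\lambda(\mathbf 0y_{\le s}0^{t-s-1})-\lambda(\mathbf 0y_{<s}0^{t-s})\big]=\sum_{s<t}a_{t-s}(y_s)\lambda_s.$$

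By (6), $H(y)=\sum_t\lambda_t\phi(y_t)$, and the first claim follows.

Now let $g$ be a congestion loss. Setting $u=\mathbf 0$ in the definitions gives $0\le\phi\le\Delta$ and $a_k\ge0$. Some $b$ has $\phi(b)>0$. Otherwise $H\equiv0$, so $M(\mathbf 0;e,e',w0^\infty)=H(ew)-H(e'w)=0$ for every finite word $w$. By (4), this contradicts Lemma 1.

**Bounding the backlog.** Fix $y\in\mathcal Y^s$ and put $r_j=\sum_{i\le s}a_{s+j-i}(y_i)\lambda_i$, so that $\sum_{j\ge1}r_j=B_s$. By induction, the load at time $s+j$ along $yb^n$ exceeds the load at time $j$ along $b^n$ by at least $r_j$. Hence, with $W=b^n0^\infty$,

$$\begin{aligned}\phi(b)\sum_{j\le n}r_j&\le H(yb^n)-H(y)-H(b^n)\\&=\sum_{j\ge1}\big[g(\mathbf 0yW_{1:j})-g(\mathbf 0W_{1:j})-g(\mathbf 0y0^j)+g(\mathbf 0)\big]\le2\Delta.\end{aligned}$$

Letting $n\to\infty$ gives $B_s\le2\Delta/\phi(b)$. ∎

### B.3 Proof of Theorem 3

We use the following result of Dekel et al. (2014b). For $J\ge\max\{K,6\}$ there are a random arm $\chi$ and random losses $L_j(x)\in[0,1]$, with $L_j(\chi)\le L_j(x)$ for all $j\le J$ and all $x$, such that the actions $Z_j$ of any bandit algorithm satisfy

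$$\mathbb E\Big[\sum_{j\le J}\big(L_j(Z_j)-L_j(\chi)\big)+\sum_{j<J}\mathbb I[Z_j\ne Z_{j+1}]\Big]\ge\frac{cK^{1/3}J^{2/3}}{\log J}-1.\tag{7}$$

Their instance gives all arms a common random walk, subtracts a fixed gap on arm $\chi$, and clips to $[0,1]$. This is why $\chi$ is best in every round.

**A finite alphabet.** Some two pasts and two tests give a nonzero $2\times2$ minor of $(M_q(u))$. By (4), we may assume that they contain finitely many nonzero values. The same holds for the tests witnessing responsiveness. Let $\Sigma$ consist of all these values and $0$, and let $2\gamma>0$ be the resulting lower bound in the definition of responsiveness.

From now on all values lie in $\Sigma$. The space of pasts is then compact, and every vector $M(u)=(M_q(u))_q$ is nonzero.

Call a lag $k\ge1$ *active* if changing only the $k$-th last value of some past $u$ can change the line spanned by $M(u)$. Changing finitely many values at inactive lags preserves this line. By (4), so does changing infinitely many. Since the rank is at least two, some lag is active. Let $d$ be the greatest common divisor of the active lags, and choose a finite set $\mathcal L$ of them with the same greatest common divisor.

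For each $k\in\mathcal L$, fix two pasts differing only at lag $k$ and two tests on which their minor is nonzero. Overwrite both pasts, in the same arbitrary way, at the lags not divisible by $d$. This multiplies each vector by a nonzero scalar, so the minor stays nonzero. By compactness, these minors are bounded away from zero.

Choose a multiple $m$ of $d$ so large that:

- $4\epsilon_m\le\gamma$, and all these minors stay nonzero when their entries move by at most $4\epsilon_m$;
- $m\ge\max\mathcal L$, and some walk from $0$ to $d$ with steps in $\pm\mathcal L$ stays in $[-m,m]$.

Put $N=5m$. Call the positions in $C=\{d,2d,\dots,4m\}$ *free*.

**The game on one block.** A *table* is a pair $\alpha=(\alpha^0,\alpha^1)$ of words in $\Sigma^N$ that agree outside $C$. A *plan* $\sigma$ consists of maps $\sigma_t:\Sigma^{t-1}\to\{0,1\}$ for $t\in C$. It reads the word $Y$ with $Y_t=\alpha_t^{\sigma_t(Y_{<t})}$ at free positions and the common value elsewhere.

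We call $\sigma_t(y_{<t})$ the *colour* of $t$ along $y$. A plan is *steady* if, along each word, all free positions have one colour. It is *crossing* if $3m$ and $3m+d$ have different colours along some word.

For $F:\Sigma^N\to\mathbb R$, define the excess

$$e_F(\sigma,\alpha)=F(Y)-\tfrac12F(\alpha^0)-\tfrac12F(\alpha^1).$$

For a uniformly random table, $Y$, $\alpha^0$ and $\alpha^1$ are each uniform on $\Sigma^N$. Hence

$$\sum_\alpha e_F(\sigma,\alpha)=0\qquad\text{for all }F\text{ and }\sigma.\tag{8}$$

A distribution $\mu$ on plans is *neutral* for $F$ if $\mathbb E_{\sigma\sim\mu}e_F(\sigma,\alpha)=0$ for every table.

Let $F_{u,W}(y)$ be the sum, over all rounds, of the loss along $uyW$ minus the loss along $u0^NW$. It is a sum of $N$ marginal costs, so it satisfies (4) with bound $4N\epsilon_n$. Let $F_u$ be its average over a uniformly random future $W$.

**Lemma 2 (Rigidity).** For every past $u$, no distribution that is neutral for $F_u$ gives positive weight to a crossing plan.

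**Lemma 3 (Traps).** For every $\delta>0$ there are $\kappa>0$, a multiple $n\ge N$ of $d$, and distributions $\Gamma_v$ on tables, indexed by $v\in\Sigma^n$ and invariant under exchanging rows, with the following property. Let $u$ end in $v$, let $W$ be a random future with $W_{1:n}$ uniform, and put $F=\mathbb E_WF_{u,W}$. Then every plan satisfies

$$\mathbb E_{\alpha\sim\Gamma_v}e_F(\sigma,\alpha)\ge\kappa\big(\mathbb I[\sigma\text{ is crossing}]-\delta\,\mathbb I[\sigma\text{ is not steady}]\big).$$

Both lemmas are proved after the main argument. Put $\theta=\frac12|\Sigma|^{-N}$ and apply Lemma 3 with $\delta=\theta^3/(4N)$. Set $\rho=1/(8n)$, $I=\lfloor T/(2n)\rfloor$ and $J=\lfloor\rho I/2\rfloor$.

**The adversary.** Draw $(L,\chi)$ as in (7), and put $L_j\equiv0$ for $j>J$. A round of *noise* gives all arms the same fresh uniform value from $\Sigma$.

The adversary emits $n$ rounds of noise and then becomes *ready*. When it is ready after $s\le T-N$ rounds, it starts a trap with probability $\rho$ and a signal with probability $\rho$. Either block lasts $N$ rounds and is followed by $n$ rounds of noise. With the remaining probability it emits $d$ rounds of noise. In each case it then becomes ready again. If it is ready at a time $s>T-N$, it emits noise forever.

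- In a *trap*, let $v$ be the last $n$ noise values. Draw $\alpha\sim\Gamma_v$ and independent fair bits $r(x)$. Arm $x$ receives $\alpha^{r(x)}$.
- For *signals*, fix a test $(b,b',W^*)$ whose marginal cost at $\mathbf 0$ is at least $2\gamma$. In the $j$-th signal, arm $x$ receives $0^{3m-1}b\,W^*_{1:2m}$ with probability $L_j(x)$, and $0^{3m-1}b'\,W^*_{1:2m}$ otherwise.

This adversary is oblivious. Until the final step, condition on $(L,\chi)$ and on the learner's random seed. Below, $s$ always denotes a multiple of $d$. Put

$$S=\sum_{d\le s\le T-d}\Pr(X_s\ne X_{s+d}).$$

**Decomposing the regret.** Replace the blocks of arm $\chi$ by those of the learner, from first to last. The change at one block is

$$F_{u,W}(\text{learner's block})-F_{u,W}(\chi\text{'s block}),\tag{9}$$

where $u$ is the learner's past and $W$ is the future of arm $\chi$. The regret against $\chi$ is at least the sum of these terms minus $\Delta$, which accounts for the rounds after $T$. Given the history and the type of the block, $W$ is independent of the block's contents and begins with $n$ uniform values.

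**Contribution of signals.** Let $Z_j$ be the arm played at position $3m$ of the $j$-th signal. By (4), the marginal cost of $b$ against $b'$ at that position is at least $\gamma$ for every $u$ and $W$. Since $L_j(Z_j)\ge L_j(\chi)$, the conditional expectation of (9) is at least $\gamma(L_j(Z_j)-L_j(\chi))$.

**Traps cannot be ruled out.** We claim that

$$\Pr(\text{ready at }s\mid Y_{\le s})\ge\theta\qquad\text{for }n\le s\le T-N.\tag{10}$$

Fix observations $y_{\le s}$, and let $P_{s'}=\Pr(Y_{\le s'}=y_{\le s'},\text{ ready at }s')$. If the adversary is not ready at $s$, a block started at some $s'$ with $0<s-s'<N+n\le2n$. For a given $s'$, the probability of this event together with the observations is at most $2\rho|\Sigma|^{N-(s-s')}P_{s'}$.

Emitting only noise after $s'$ shows that

$$P_s\ge(1-2\rho)^{2n}|\Sigma|^{-(s-s')}P_{s'}\ge\tfrac12|\Sigma|^{-(s-s')}P_{s'}.$$

Summing over $s'$, the probability of seeing $y_{\le s}$ while the adversary is not ready is at most $8n\rho|\Sigma|^NP_s=|\Sigma|^NP_s$. This proves (10).

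A ready adversary emits $N$ rounds of noise with probability at least $1/2$. So, given $Y_{\le s}$, every continuation in $\Sigma^N$ has probability at least $\theta^2$.

**Contribution of traps.** For $n\le s\le T-N$, define two events determined by $Y_{\le s}$:

- $E_s$: some continuation makes $X_{s+3m}\ne X_{s+3m+d}$.
- $E'_s$: some continuation makes the arms $X_{s+t}$, $t\in C$, not all equal.

We have $\Pr(E_s)\ge\Pr(X_{s+3m}\ne X_{s+3m+d})$. On $E'_s$, a switch between consecutive free positions occurs with conditional probability at least $\theta^2$. Hence

$$\sum_s\Pr(E_s)\ge S-2n,\qquad\sum_s\Pr(E'_s)\le NS/\theta^2.$$

In a trap starting at $s$, the learner and the bits $r$ determine a plan. On $E_s$ this plan is crossing with probability at least $1/2$, and outside $E'_s$ it is steady. By row symmetry, the conditional expectation of (9) is the expected excess of this plan. Lemma 3 and (10) show that the traps contribute at least

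$$\kappa\rho\sum_s\Big(\frac\theta2\Pr(E_s)-\delta\Pr(E'_s)\Big)\ge\kappa\rho\theta\Big(\frac S4-n\Big).$$

**Reduction to switching costs.** A bandit algorithm for $L$ can simulate everything our learner sees. At the $j$-th signal it plays $Z_j$ and uses $L_j(Z_j)$ to generate the observed value. If fewer than $J$ signals occur, it finishes without switching.

The adversary makes at least $I$ decisions, and each starts a signal independently with probability $\rho$. By Chebyshev's inequality, fewer than $J$ signals occur with probability at most $4/(\rho I)$. The missing rounds therefore cost at most $2$ in expectation.

Let $R\ge0$ be this algorithm's expected regret against $\chi$. Its expected number of switches is at most $S$. Our learner's expected regret is at least

$$\gamma(R-2)+\kappa\rho\theta(S/4-n)-\Delta.$$

Average over $(L,\chi)$ and the seed, and apply (7). All constants depend only on $g$, and $J$ is proportional to $T$. The theorem follows for large enough $C_g$. ∎

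#### B.3.1 Proof of Lemma 2

Write $F=F_u$. For $t\in C$ and $y\in\Sigma^{t-1}$, define the vector

$$D(y)=\big(F(ybw)-F(yb'w)\big)_{b,b'\in\Sigma,\ w\in\Sigma^{N-t}}.$$

Since $N-t\ge m$, responsiveness and (4) give $D(y)\ne0$. Let $[y]$ be the line it spans. The choice of $m$ also gives the following property.

> **(P)** Let $t\in C$ with $t\ge2m$, and let $k\in\mathcal L$. For any values prescribed outside $C$, there are $z,z'\in\Sigma^{t-1}$ with those values that differ only at $t-k$ and satisfy $[z]\ne[z']$.

Let $\mu$ be neutral. All plans below belong to its support.

**A balance equation.** For every table, every $t\in C$ and $x\in\{0,1\}$,

$$\mathbb E_\mu\big[D(Y_{<t})\,\mathbb I[\sigma_t(Y_{<t})=x]\big]=\tfrac12D(\alpha^x_{<t}).\tag{11}$$

Both sides depend only on the columns before $t$. To obtain coordinate $(b,b',w)$, put $w$ in both rows after $t$, and subtract the neutrality equations for $\alpha^x_t=b$ and $\alpha^x_t=b'$.

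**Step 1: Positions of the other colour do not affect the line.** Take Euclidean norms in (11) and sum over $x$:

$$\mathbb E_\mu\|D(Y_{<t})\|\ge\tfrac12\|D(\alpha^0_{<t})\|+\tfrac12\|D(\alpha^1_{<t})\|.$$

By (8), applied to $y\mapsto\|D(y_{<t})\|$, both sides have the same sum over tables. So equality holds for every table. Equality in the triangle inequality forces $[Y_{<t}]=[\alpha^x_{<t}]$ whenever $\sigma_t(Y_{<t})=x$.

Fix a plan and $y\in\Sigma^{t-1}$. Suppose $z$ differs from $y$ only at free positions whose colour along $y$ differs from that of $t$. Put $z$ in row $\sigma_t(y)$ and $y$ in the other row. The plan reads $y$, so

$$[z]=[y].\tag{12}$$

In particular, if changing the value at a free position $s$ changes $[y]$, then $s$ and $t$ have the same colour along $y$.

**Step 2: The same holds for other continuations.** Fix a plan and $y\in\Sigma^{t-1}$. All words in this step agree with $y$ outside $C$. Let $A$ be the set of free positions before $t$ whose colour along $y$ differs from that of $t$. Let $U_s$ be the set of words of length $s-1$ that differ from $y_{<s}$ only in $A$. We show by backward induction on $s\le t$ that

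$$[zw]=[y_{<s}w]\qquad\text{for all }z\in U_s\text{ and all }w\text{ of length }t-s.\tag{13}$$

The case $s=t$ is (12). For $s<t$, write $w=bv$. If $s\in A$ or $s\notin C$, then $zb$ and $y_{<s}b$ both lie in $U_{s+1}$, and the induction hypothesis applies. Otherwise $s$ is free and has the colour of $t$ along $y$. There are two cases.

Suppose $[y_{<s}bv]\ne[y_{\le s}v]$. By Step 1, $s$ and $t$ have the same colour along $y_{<s}bv$. The colours up to $s$ are the same as along $y$. Applying (12) to $y_{<s}bv$ gives (13).

Suppose instead that $[y_{<s}bv]=[y_{\le s}v]$. Applying (12) at position $s$ gives $D(z)=\beta D(y_{<s})$ for a scalar $\beta$. Coordinate $(e,e',w')$ of $D(zbv)-D(zy_sv)$ equals

$$D(z)_{b,y_s,vew'}-D(z)_{b,y_s,ve'w'},$$

and likewise with $y_{<s}$ in place of $z$. Therefore

$$D(zbv)=D(zy_sv)+\beta\big(D(y_{<s}bv)-D(y_{\le s}v)\big).$$

All three vectors on the right lie on $[y_{\le s}v]$, the first by induction. This proves (13).

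Taking $s=h+1$ in (13) gives the following consequence.

> **(Q)** If $h<t$ is free and $[y_{<h}bv]\ne[y_{<h}b'v]$ for some $b,b'$ and some $v$ agreeing with $y$ outside $C$, then $h$ and $t$ have the same colour along $y$.

**Step 3: Changing an earlier value.** Let $h<i$ be free, and let $y,y'\in\Sigma^{i-1}$ differ only at $h$. Suppose every plan colours $h$ and $i$ alike along $y'$. We show that every plan does so along $y$.

Apply (11) at $i$ with both rows beginning with $y'$. This gives $\mu(\sigma_h(y_{<h})=x)=1/2$. Apply it again with $y'$ in row $x$ and $y$ in the other row:

$$\tfrac12D(y')+\mu\big(\sigma_h(y_{<h})\ne x,\ \sigma_i(y)=x\big)D(y)=\tfrac12D(y').$$

Since $D(y)\ne0$, the displayed probability vanishes for both values of $x$.

**Step 4: Positions at a lag in $\mathcal L$ share their colour.** Take $t$ and $k$ as in (P), put $i=t-k$, and fix the values outside $C$. Call $y\in\Sigma^{t-1}$ *bad* if some plan colours $i$ and $t$ differently along $y$. Call $z$ *pivotal* if changing $z_i$ can change $[z]$. Pivotal words exist by (P).

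Suppose a bad word exists. Choose a bad $y$ and a pivotal $z$ with the longest possible common prefix. By (Q), they cannot agree at all positions before $i$. So they first differ at a free position $h<i$.

If $[y_{<h}bv]$ were independent of $b$ for every $v$, replacing $z_h$ by $y_h$ would keep $z$ pivotal and lengthen the common prefix. Hence (Q) applies at $h$. Every plan thus colours $h$ and $t$ alike along every word that starts with $y_{<h}$ and has the fixed values outside $C$.

Let $y'$ be $y$ with $y_h$ replaced by $z_h$. By maximality, $y'$ is not bad, so every plan colours $h$, $i$ and $t$ alike along $y'$. By Step 3, every plan colours $h$ and $i$ alike along $y$. Then $y$ is not bad, a contradiction.

Finally, $3m$ and $3m+d$ are joined by a walk in $C\cap[2m,4m]$ with steps in $\pm\mathcal L$. They therefore have the same colour along every word. ∎

#### B.3.2 Proof of Lemma 3

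Fix a past $u$. By Farkas' lemma, the finite system

$$\sum_\alpha\xi(\alpha)\,e_{F_u}(\sigma,\alpha)\ge\mathbb I[\sigma\text{ is crossing}]\qquad\text{for all plans }\sigma\tag{14}$$

has a real solution unless some neutral distribution gives positive weight to a crossing plan. Lemma 2 therefore provides a solution $\xi_u$.

Exchanging both the rows and the colours preserves the excess and the set of crossing plans. By averaging, we may take $\xi_u$ invariant under exchanging rows. A steady plan chooses its row from the common values before position $d$, so its excess changes sign under this exchange. For such a plan, the left side of (14) is zero for every function $F$.

Choose $n_u$ with $8N\epsilon_{n_u}\|\xi_u\|_1\le\delta$. Suppose $u'$ shares its last $n_u$ values with $u$, and $W$ is a random future with $W_{1:n_u}$ uniform. Then $F=\mathbb E_WF_{u',W}$ is within $4N\epsilon_{n_u}$ of $F_u$ in the supremum norm. It follows that

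$$\sum_\alpha\xi_u(\alpha)\,e_F(\sigma,\alpha)\ge\mathbb I[\sigma\text{ is crossing}]-\delta\,\mathbb I[\sigma\text{ is not steady}].$$

The pasts sharing their last $n_u$ values with $u$ form an open set, and finitely many of these sets cover all pasts. Let $n\ge N$ be a multiple of $d$ exceeding the corresponding $n_u$. For each $v\in\Sigma^n$, select the solution belonging to a set that contains every past ending in $v$.

By (8), adding a constant to a solution does not affect the last inequality. Add constants so that the finitely many solutions are nonnegative and have the same total mass $1/\kappa>0$. Normalizing them gives the distributions $\Gamma_v$. ∎

### B.4 Proof of Theorem 2

**Rank zero.** Here $H\equiv0$, and (6) bounds the regret of every learner by $2\Delta$.

**Rank one.** Proposition 1 and Theorem 1 give $\mathfrak R_T^*\le2\Delta\sqrt{\Lambda^3KT\log K}+2\Delta$, where $\Lambda$ depends only on $g$.

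For the lower bound, Lemma 1 gives a test with marginal cost $2\gamma>0$ at $\mathbf 0$. Choose $m$ with $4\epsilon_m\le\gamma$. Emit $J=\lfloor T/(5m)\rfloor$ consecutive signals as in Appendix B.3, followed by zeros. Use $L_j(x)=\frac12-\varepsilon\mathbb I[x=\chi]$ for a uniform arm $\chi$.

The learner now faces a $J$-round Bernoulli bandit. By (9), its regret is at least $\gamma$ times its expected regret against $\chi$ in that bandit, minus $\Delta$. For $J\ge K$ and a suitable $\varepsilon$, the bandit regret is at least $c\sqrt{KJ}$ (Auer et al., 2002).

**Higher rank.** The lower bound follows from Lemma 1 and Theorem 3.

For the upper bound we batch as in Arora, Dekel and Tewari (2012). We may assume $T>\Delta K\log K$. Run Exp3 on $J=\lceil T/\tau\rceil$ batches of length at most $\tau$, feeding it the loss of each batch divided by $\tau$. Its expected regret against each fixed arm is at most $\sqrt{2JK\log K}$, even for adaptively chosen losses (Bubeck and Cesa-Bianchi, 2012, Theorem 3.1).

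The loss of playing $x$ throughout a batch changes by at most $\Delta$ when the preceding past is changed. Hence

$$\mathfrak R_T\le\tau\sqrt{2JK\log K}+J\Delta.$$

Taking $\tau=\lceil(\Delta^2T/(K\log K))^{1/3}\rceil$ gives $\mathfrak R_T\le5(\Delta K\log K)^{1/3}T^{2/3}$. ∎
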